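\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp bounds on the gain from balanced asymmetric metrics in
progressive decoupling for affine linkage inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymmetric progressive decoupling algorithm of Buscaglia, Lotito and Parente
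admits nonsymmetric metrics that change at every iteration. We bound what this
freedom can gain on a given problem, measuring a method by its sum of squared
relative errors from the worst starting point. Every metric has a symmetric
counterpart, its geometric mean with its transpose. We call a run balanced if its
steps are exact, its proximal parameter is one, and its metrics share one counterpart
$J$, which also defines the outer metric. On every solvable affine monotone problem,
balanced runs with relaxation at most $\tau\in[1,2)$ gain at most the factor
$4\tau/(2-\tau)$ over classical progressive decoupling with metric $J$, up to one
iteration. Thus the gain is at most four without relaxation. With any relaxation it
is at most quadratic. The factor and the quadratic order are both sharp: they are
reached asymptotically on a two-scenario stochastic variational inequality by
alternating a rotation with its transpose. For arbitrary maximally monotone
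operators the first bound holds with an extra factor of eight. An example shows
that such limits fail if the correction step is removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many decomposable problems of optimization and equilibrium can be written as
\emph{linkage problems}. Given a finite-dimensional Hilbert space $\HH$, a subspace
$\Sub$ and a maximally monotone operator $T:\HH\rightrightarrows\HH$, one has to
\begin{equation}\label{linkage}
\text{find }x\in\Sub\text{ and }w\in\Sub^\bot\text{ such that }w\in T(x).
\end{equation}
Let $P$ and $P^\bot$ be the orthogonal projections onto $\Sub$ and $\Sub^\bot$. The
standard method for \eqref{linkage} is the \emph{progressive decoupling algorithm}
(PDA),
\begin{equation}\label{PDA}
J(x_k-\hat x_k)+w_k\in T(\hat x_k),\qquad x_{k+1}=P\hat x_k,\qquad
w_{k+1}=w_k-JP^\bot\hat x_k,
\end{equation}
with $J=rI$ in its basic form \cite{Rock19}. It is the proximal point algorithm
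\cite{Rock76} for Spingarn's partial inverse \cite{Spi83}, and for stochastic
problems it is progressive hedging \cite{RW91,RS19}.

The scheme has been generalized in three directions. The first is \emph{to use a
matrix metric}: $J$ may be any symmetric positive definite (SPD) operator commuting
with $P$, and it may vary summably along the iterations \cite{Rock24}; see
\cite{LRS26,ZYS26} for recent developments. The second is \emph{to accept relative
errors} in the subproblems, compensating for them by a correction step \cite{SS99}.

The third is \emph{to give up symmetry}, which the correction step also makes
possible \cite{HFJ09}. Building on their framework with Solodov, Buscaglia, Lotito
and Parente \cite{BLP26} introduced the Asymmetric Inexact Progressive Decoupling
Algorithm (AIPDA) and its stochastic version AIPHA. These methods use a possibly
nonsymmetric metric $A_k$ in the subproblem, and a symmetric outer metric and a
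relaxation parameter $\tau_k\in(0,2)$ in the correction. Their convergence theory
puts no restriction on the variation of $A_k$. In the experiments of \cite{BLP26},
asymmetry makes the iterations much cheaper, but it reduces their number, compared
with tuned progressive hedging, in only one of the tabulated instances. This leaves
open how much asymmetry can save in iterations.

We answer this question for affine problems, under a normalization that separates the
asymmetry of a metric from its size. Each metric $A$ factors uniquely as
$J^{1/2}UJ^{1/2}$ with $J$ SPD and $U$ orthogonal. We call a run \emph{balanced} if
it differs from \eqref{PDA} only through the factors $U_k$ and the relaxation
(Section~\ref{sec:prelim}). The \emph{duration} of a run is its sum of squared
relative errors, and $\Theta_J$ is the worst duration of \eqref{PDA}. On every
solvable problem with affine graph we find one starting point from which all balanced
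runs with $\tau_k\le\tau\in[1,2)$ have duration at least
\begin{equation}\label{headline}
\max\Big\{\frac{2-\tau}{4\tau}(\Theta_J-1),\ \frac14\sqrt{\Theta_J-1}\Big\}.
\end{equation}
No condition number or dimension enters, and the metrics may be chosen with knowledge
of the solution. The constant in the first term and the order of the second are
optimal. Indeed, on a problem with two scenarios, alternating between $A$ and
$A^\top$ without relaxation is almost four times faster than progressive hedging with
its best fixed symmetric metric. With over-relaxation it is quadratically faster.

We also find the optimal asymptotic factor for each bound $\eta\ge1/\sqrt2$ on the
asymmetry; for $\tau_k\equiv1$ it is $1+3\eta^2/(1+\eta^2)$. The variation of the
metric is essential: on affine problems a constant balanced metric gains
asymptotically at most $3/2$ without relaxation, and a bounded factor with it. Weaker
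constants cover nonlinear operators, and inexact or unbalanced runs with a constant
outer metric.

We know of no earlier lower bound for AIPDA. The tight rates of \cite{Gis17,RTBG20}
and the complexity bounds of \cite{PR22} concern the worst member of a class of
problems, whereas \eqref{headline} holds for each problem. For Gaussian diffusions, a
skew term can raise the convergence rate by an unbounded factor \cite{HHS93}, so a
universal limit is not evident. Our affine proofs use the Gramian of \eqref{PDA}, a
standard Lyapunov tool. The nonlinear proof adapts the idea of Kobayashi's comparison
of proximal sequences \cite{Kob75,PS10}.

Section~\ref{sec:prelim} recalls AIPDA and defines balanced runs.
Section~\ref{sec:bounds} proves the lower bounds, Section~\ref{sec:aipha} shows their
sharpness, Section~\ref{sec:naive} examines the correction step, and
Section~\ref{sec:conclusions} lists what remains open.

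\section{Preliminaries}\label{sec:prelim}

A \emph{metric} is a linear operator $A$ that commutes with $P$ and for which
$\sym A=\frac12(A+A^\top)$ is positive definite. We can write it as
\[
A=H^{1/2}(I+K)H^{1/2},\qquad H=\sym A,\quad K^\top=-K,
\]
and we call the spectral norm $\eta(A)=\|K\|_2$ its \emph{asymmetry}. The operator in
the next lemma is the geometric mean of $A$ and $A^\top$ in the sense of Drury
\cite{Dru15}. We include the short proof.

\begin{lemma}\label{lem:gm}
For each metric $A$ there is exactly one SPD operator $J=\gm(A)$ such that
$U=J^{-1/2}AJ^{-1/2}$ is orthogonal. It commutes with every orthogonal projection that
commutes with $A$, and $\sym U\succeq(1+\eta(A)^2)^{-1/2}I$.
\end{lemma}

\begin{proof}
The operator $Y=(I-K^2)^{1/2}$ commutes with $K$, so $(I-K)Y^{-1}(I+K)=Y$. Hence
$J=H^{1/2}YH^{1/2}$ satisfies $A^\top J^{-1}A=J$, which says that $U$ is orthogonal.
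This formula gives the commutation property. It also gives
$J\preceq(1+\eta(A)^2)^{1/2}H$, which is the bound on $\sym U$. For uniqueness,
orthogonality implies $\sym(U^{-1})=\sym U$, that is, $JCJ=H$ with
$C=\sym(A^{-1})\succ0$. So $C^{1/2}JC^{1/2}$ is the SPD square root of
$C^{1/2}HC^{1/2}$.
\end{proof}

The partial inverse $T^\#$ is defined by
$v\in T^\#(z)\Leftrightarrow Pv+P^\bot z\in T(Pz+P^\bot v)$. For a metric,
$A^\#=AP+A^{-1}P^\bot$. We identify $(x,w)\in\Sub\times\Sub^\bot$ with $z=x+w$, so the
solution set of \eqref{linkage} is $Z=(T^\#)^{-1}(0)$. We always assume
$\emptyset\ne Z\ne\HH$.

We study AIPDA with a constant outer metric $S$. Any such $S$ equals $(J^\#)^{-1}$ for
the symmetric metric $J=(S^\#)^{-1}$. \emph{From now on $\ip{\cdot}{\cdot}$,
$\|\cdot\|$ and the adjoint ${}^*$ refer to the inner product induced by $J^\#$}, and
$d(z)$ is the distance from $z$ to $Z$. In this inner product $\TT=ST^\#$ is maximally
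monotone. Its enlargement is defined by $v\in\TT^\varepsilon(z)$ if
$\ip{v-q}{z-y}\ge-\varepsilon$ for all $(y,q)\in\gph\TT$. The PDA \eqref{PDA} is the
iteration
\[
u_{j+1}=R(u_j),\qquad R=(I+\TT)^{-1}.
\]
We use the following facts from \cite{Rock76}: $R$ is nonexpansive, $u_j$ converges to
a point of $Z$, and $\|u_{j+1}-z^*\|^2+\|u_j-u_{j+1}\|^2\le\|u_j-z^*\|^2$ for
$z^*\in Z$.

By \cite[Theorem 1]{BLP26}, an iteration of AIPDA can be stated as follows. Choose a
metric $A_k$, $c_k>0$, $\sigma_k\in[0,1)$ and $\tau_k\in(0,2)$, and put
$N_k=SA_k^\#$. Find $\varepsilon_k\ge0$ and $v_k\in\TT^{\varepsilon_k}(\hat z_k)$ such
that $b_k=z_k-\hat z_k$ satisfies
\begin{align}
\|c_kv_k-N_kb_k\|^2+2c_k\varepsilon_k
 &\le\sigma_k^2\big(\|c_kv_k\|^2+\|N_kb_k\|^2\big),\label{tol1}\\
c_k\big(\ip{v_k}{b_k}-\varepsilon_k\big)
 &\ge(1-\sigma_k^2)\ip{N_kb_k}{b_k}.\label{tol2}
\end{align}
If $b_k=0$, then $z_k\in Z$, the algorithm stops, and we extend the run as a constant
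sequence. Otherwise it performs the correction step
\begin{equation}\label{update}
z_{k+1}=z_k-\tau_ka_kv_k,\qquad
a_k=\frac{\ip{v_k}{b_k}-\varepsilon_k}{\|v_k\|^2}.
\end{equation}
When $\sigma_k=0$ and $c_k=1$, we have $\varepsilon_k=0$ and $b_k=N_k^{-1}v_k$. In the
original variables this case reads
\begin{equation}\label{exact}
A_k(x_k-\hat x_k)+w_k\in T(\hat x_k),\qquad
v_k=J^{-1}A_k(x_k-P\hat x_k)+JP^\bot\hat x_k .
\end{equation}

Let $\beta\ge1$ and $\tau\in[1,2)$. We call a run \emph{$(\beta,\tau)$-admissible} if,
for all $k$,
\[
\tau_k\le\tau\quad\text{and}\quad
c_k\frac{1+\sigma_k}{1-\sigma_k}\|N_k^{-1}\|\le\beta,
\qquad\text{and we set}\qquad\Gamma=\frac{4\beta^2\tau}{2-\tau}.
\]
Note that $\Gamma\ge4\beta\tau\ge4$. We call a run \emph{balanced} if $\sigma_k=0$,
$c_k=1$ and $\gm(A_k)=J$ for all $k$. With $U_k=J^{-1/2}A_kJ^{-1/2}$ we have
\[
(J^\#)^{1/2}N_k^{-1}(J^\#)^{-1/2}=U_k^{-1}P+U_kP^\bot .
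\]
In a balanced run, therefore, $N_k^{-1}$ is an isometry and, by Lemma~\ref{lem:gm},
\begin{equation}\label{alow}
(1+\eta(A_k)^2)^{-1/2}\le a_k\le1 .
\end{equation}
So a balanced run with $\tau_k\le\tau$ is $(1,\tau)$-admissible, however
ill-conditioned its metrics are. Every metric can be used in a balanced run for exactly
one $J$. The balanced runs with symmetric metrics are those of the relaxed PDA,
$z_{k+1}=z_k-\tau_k(z_k-R(z_k))$.

We record what admissibility gives. The right side of \eqref{tol1} is at most
$\sigma_k^2(\|c_kv_k\|+\|N_kb_k\|)^2$, so
$(1-\sigma_k)\|N_kb_k\|\le(1+\sigma_k)c_k\|v_k\|$. Together with \eqref{tol2} this
yields
\begin{equation}\label{size}
\|b_k\|\le\beta\|v_k\|,\qquad0<a_k\le\beta .
\end{equation}
For $z^*\in Z$ we have $\ip{v_k}{\hat z_k-z^*}\ge-\varepsilon_k$, that is,
$\ip{v_k}{z_k-z^*}\ge a_k\|v_k\|^2$. With $\ell_k=a_k\|v_k\|$ it follows that
\begin{equation}\label{fejer}
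\ell_k\le\|z_k-z^*\|,\qquad
\|z_k-z^*\|^2-\|z_{k+1}-z^*\|^2\ge\tau_k(2-\tau_k)\ell_k^2 .
\end{equation}

Finally, the \emph{duration} of a run with $z_0\notin Z$, and the worst duration of
the PDA, are
\[
D=\sum_{k\ge0}\frac{d(z_k)^2}{d(z_0)^2},\qquad
\Theta_J=\sup_{u_0\notin Z}\ \sum_{j\ge0}\frac{d(u_j)^2}{d(u_0)^2}.
\]

\begin{remark}
Duration is an iteration count. If $d(z_k)=\rho^kd(z_0)$, then $D=1/(1-\rho^2)$. If
$n$ is the least number of PDA iterations that halves $d$ from every start, then
$n/4\le\Theta_J\le4n/3$. Likewise, a parameter rule for AIPDA that halves $d$ from
every start in $n$ iterations gives, when restarted, runs with $D\le4n/3$.
\end{remark}

\section{Lower bounds for the AIPDA algorithm}\label{sec:bounds}

We begin with operators whose graph is an affine subspace. Examples are $T=F+N_C$,
where $F$ is affine and monotone and $N_C$ is the normal cone to an affine set.

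\begin{theorem}\label{thm:affine}
Suppose that $\gph T$ is affine. There is a point $z_0\notin Z$, depending only on the
problem and on $J$, such that every $(\beta,\tau)$-admissible run from $z_0$ with
$\varepsilon_k\equiv0$ satisfies
\[
D\ \ge\ \max\Big\{\frac{\Theta_J-1}{\Gamma},\
\frac{\sqrt{\Theta_J-1}}{4\beta}\Big\}.
\]
In particular, balanced runs from $z_0$ with $\tau_k\le\tau$ have duration at least
\eqref{headline}.
\end{theorem}

\begin{proof}
After a translation, $0\in Z$. Then $Z$ and $\gph\TT$ are subspaces and $R$ is linear.
If $v\in\TT(y)$, then $\ip{v}{y-z^*}\ge0$ for all $z^*\in Z$, so $v\perp Z$. Let $Q$
be the orthogonal projection onto $Z^\bot$. Replacing $z_k$ and $\hat z_k$ by $Qz_k$
and $Q\hat z_k$ preserves $d(z_k)$, the inclusion $v_k\in\TT(\hat z_k)$, and
\eqref{update}, \eqref{size} and \eqref{fejer}. Also, $R$ commutes with $Q$. We may
thus work in $Z^\bot$, where $d(z)=\|z\|$ and $R^j\to0$.

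The following series then converge geometrically. With $\Delta_j=R^{j-1}-R^j$, put
\[
G=\sum_{j\ge1}(R^j)^*R^j,\qquad L=\sum_{j\ge1}(R^j)^*\Delta_j,\qquad
\Delta=\sum_{j\ge1}\Delta_j^*\Delta_j .
\]
The largest eigenvalue of $G$ is $g=\Theta_J-1$. Let $z_0$ be a corresponding unit
eigenvector. We may assume $g>0$ and $D<\infty$, so that $z_k\to0$.

We need three properties of these operators. First, $v\in\TT(y)$ means $R(y+v)=y$.
Hence $R^jv=\Delta_jy$, and
\begin{equation}\label{P1}
Gv=Ly,\qquad L^*v=\Delta y,\qquad\ip{Gv}{v}=\ip{\Delta y}{y}.
\end{equation}
Second, $\|R^{j-1}z\|^2-\|R^jz\|^2=2\ip{\Delta_jz}{R^jz}+\|\Delta_jz\|^2$. The inner
product is nonnegative because $\Delta_jz\in\TT(R^jz)$. Summing over $j$ gives
\begin{equation}\label{P2}
\|z\|^2=2\ip{Lz}{z}+\ip{\Delta z}{z},\qquad\ip{Lz}{z}\ge0 .
\end{equation}
Third, the Cauchy--Schwarz inequality gives
$\ip{Lz}{y}^2\le\ip{\Delta z}{z}\ip{Gy}{y}$, so $\|Lz\|^2\le g\ip{\Delta z}{z}$. By
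\eqref{P2} this is the same as $\|L+gI\|^2\le g(1+g)$. An operator and its adjoint
have equal norms, so
\begin{equation}\label{P3}
g^{-1}\|L^*z\|^2+2\ip{Lz}{z}\le\|z\|^2\qquad\text{for all }z.
\end{equation}

Now consider iteration $k$ and let $h_k=L^*z_k$. By \eqref{P1} and \eqref{size},
\[
\ip{Gv_k}{z_k}=\ip{h_k}{\hat z_k}\le\ip{h_k}{z_k}+\beta\|h_k\|\|v_k\| .
\]
Since $G$ is positive semidefinite, $\ip{h_k}{z_k}\ge0$ and $a_k\le\beta$, we obtain
\begin{equation}\label{Gdrop}
\ip{Gz_k}{z_k}-\ip{Gz_{k+1}}{z_{k+1}}\le2\tau_ka_k\ip{Gv_k}{z_k}
\le2\tau_k\beta\big(\ip{h_k}{z_k}+\ell_k\|h_k\|\big).
\end{equation}
A long step may decrease $\ip{Gz}{z}$ substantially, but by \eqref{fejer} it also
decreases $\|z\|^2$. We therefore use the possibly indefinite form
\[
V(z)=2\ip{Gz}{z}-g\|z\|^2 .
\]
Combining \eqref{Gdrop} with \eqref{fejer}, maximizing over $\ell_k$, and using
$2\tau_k\beta\le\Gamma$ and \eqref{P3}, we get
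\begin{align*}
V(z_k)-V(z_{k+1})
&\le4\tau_k\beta\ip{h_k}{z_k}+4\tau_k\beta\ell_k\|h_k\|-g\tau_k(2-\tau_k)\ell_k^2\\
&\le4\tau_k\beta\ip{h_k}{z_k}+\frac{4\beta^2\tau_k}{2-\tau_k}\,\frac{\|h_k\|^2}{g}
\ \le\ \Gamma\|z_k\|^2 .
\end{align*}
As $V(z_0)=g$ and $V(z_k)\to0$, summation gives $g\le\Gamma D$.

The second bound is trivial for $g<1$, since $D\ge1$. Let $g\ge1$. From \eqref{P3},
\[
\|z_k\|\|h_k\|\le\frac{\sqrt g}{2}\big(\|z_k\|^2+g^{-1}\|h_k\|^2\big)
\le\sqrt g\,\big(\|z_k\|^2-\ip{h_k}{z_k}\big).
\]
Since $\ell_k\le\|z_k\|$, the right side of \eqref{Gdrop} is at most
$4\beta\sqrt g\,\|z_k\|^2$. Summation gives $g\le4\beta\sqrt g\,D$.
\end{proof}

\begin{remark}
The factor $\beta^2$ reflects the size of the step and cannot be dropped. If $\TT$ is
skew-adjoint with smallest singular value $\lambda>0$, exact steps with $A_k=J$,
$c_k=\beta$ and $\tau_k=1$ have worst duration $1+(\beta\lambda)^{-2}$. The
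experiments of \cite{BLP26} use $S=P+\kappa P^\bot$ and are not balanced. Since
rescaling $S$ leaves the iterates unchanged, their exact runs are admissible with
$J=\sqrt\kappa\,I$ and $\beta=\max\{\|A\|_2/\sqrt\kappa,\sqrt\kappa\,\|A^{-1}\|_2\}$.
\end{remark}

For balanced runs the factor improves when the asymmetry is bounded or the metric is
constant. Define
\begin{equation}\label{gamma}
\gamma(\tau,\eta)=\frac{1}{1+\eta^2}\,\tau(2-\tau)
+\frac{\eta^2}{1+\eta^2}\,\frac{4\tau}{2-\tau}.
\end{equation}

\begin{theorem}\label{thm:refined}
Suppose that $\gph T$ is affine, and let $g=\Theta_J-1$ and $\tau\in[1,2)$. For a
balanced run from the point $z_0$ of Theorem~\ref{thm:affine}, the following hold.
\begin{enumerate}
\item If $\tau_k\equiv\tau$ and $\eta(A_k)\le\eta$ for all $k$, where
$\eta\ge1/\sqrt2$, then
\[
\sqrt D\ \ge\ \sqrt{\frac{g}{\gamma(\tau,\eta)}}
-\sqrt{\frac{1+\eta^2}{\tau(2-\tau)}} .
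\]
\item If $\tau_k\le\tau$ and $A_k$ does not depend on $k$, then
\[
g-2\sqrt g\ \le\ \frac{\tau(2+\tau)}{1+\tau}\,D
+\min\Big\{2\sqrt{\frac{\tau D}{2-\tau}},\ 4D\Big\}\ \le\ 7D .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the reductions and the notation of the previous proof. After projection onto
$Z^\bot$ we have $b_k=B_kv_k$ with $B_k=QN_k^{-1}$ and $\|B_k\|\le1$, while $a_k$ is
unchanged. Within one iteration we omit the index $k$ and write $t=\tau_ka_k$ and
$z_+=z-tv$.

For statement 1, put $X=\ip{Gv}{v}$ and $Y=g\|v\|^2-X\ge0$. The component of $b$
orthogonal to $v$ is $b-av$, and its norm is at most $\sqrt{1-a^2}\,\|v\|$. Since
$\|Gv\|^2\le gX$, the component of $Gv$ orthogonal to $v$ has squared norm at most
$gX-X^2/\|v\|^2=XY/\|v\|^2$. Hence $\ip{Gv}{b}\le aX+\sqrt{(1-a^2)XY}$. Using
\eqref{fejer} and then maximizing over $Y$,
\begin{align*}
V(z)-V(z_+)&\le4t\ip{Gv}{\hat z+b}-2t^2X-\tau(2-\tau)a^2(X+Y)\\
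&\le4t\ip{Gv}{\hat z}+\tau(2-\tau)a^2(X-Y)+4\tau a\sqrt{(1-a^2)XY}\\
&\le4t\ip{Gv}{\hat z}+\Big(\tau(2-\tau)a^2+\frac{4\tau}{2-\tau}(1-a^2)\Big)X .
\end{align*}
The coefficient of $X$ decreases with $a$, so by \eqref{alow} it is at most
$\gamma=\gamma(\tau,\eta)$. Moreover $2t\le2\tau\le\gamma$, because $\eta^2\ge1/2$ and
$\tau\ge1$ give
\[
\frac\gamma\tau\ge\frac{2(2-\tau)}{3}+\frac{4}{3(2-\tau)}\ge2 .
\]
By \eqref{P1} and \eqref{P2}, $\ip{Gv}{\hat z}\ge0$ and
$2\ip{Gv}{\hat z}+X=\|\hat z\|^2$. Thus $V(z)-V(z_+)\le\gamma\|\hat z\|^2$, and
$\sum_k\|\hat z_k\|^2\ge g/\gamma$. On the other hand, \eqref{alow} and \eqref{fejer}
give
\[
\sum_k\|z_k-\hat z_k\|^2\le(1+\eta^2)\sum_k\ell_k^2\le\frac{1+\eta^2}{\tau(2-\tau)} .
\]
Minkowski's inequality completes the proof of statement 1.

For statement 2, the operator $B=B_k$ is constant, so we can use the form
$\Phi(z)=\ip{Gz}{z}+2\ip{L^*z}{Bz}$. By \eqref{P1} and $\hat z+Bv=z$,
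\begin{align*}
\Phi(z)-\Phi(z_+)
&=2t\ip{Gv}{z}-t^2\ip{Gv}{v}+2t\ip{L^*z}{Bv}+2t\ip{L^*v}{Bz_+}\\
&=2t\ip{Lz}{z}-t^2\ip{\Delta\hat z}{\hat z}+2t\ip{\Delta\hat z}{Bz_+}.
\end{align*}
Let $\nu=\|\Delta^{1/2}z\|$ and $\hat\nu=\|\Delta^{1/2}\hat z\|$. By \eqref{P2},
$0\preceq\Delta\preceq I$. Hence $\nu\le\|z\|$, $|\hat\nu-\nu|\le\|v\|$ and
$\|\Delta\hat z\|\le\hat\nu$. As $\|Bz_+\|\le\|z\|$, we obtain
\[
\Phi(z)-\Phi(z_+)\le t(\|z\|^2-\nu^2)+\varphi(\hat\nu),\qquad
\varphi(s)=2ts\|z\|-t^2s^2 .
\]
The function $\varphi$ is concave, and $|\varphi'(\nu)|\le2t\|z\|$ because
$0\le t\nu\le2\|z\|$. So $\varphi(\hat\nu)\le\varphi(\nu)+2t\|v\|\|z\|$. Maximizing
over $\nu$ now gives
\[
\Phi(z)-\Phi(z_+)\le\frac{t(2+t)}{1+t}\|z\|^2+2t\|v\|\|z\| .
\]
The first coefficient increases with $t\le\tau$. By \eqref{P3},
$\Phi(z_0)\ge g-2\sqrt g$. Summation gives
\[
g-2\sqrt g\le\frac{\tau(2+\tau)}{1+\tau}D+2\sum_k\tau_k\ell_k\|z_k\| .
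\]
By \eqref{fejer}, $\sum_k\tau_k^2\ell_k^2\le\tau/(2-\tau)$ and
$\tau_k\ell_k\le2\|z_k\|$. These yield the two terms of the minimum. Finally,
$\tau(2+\tau)/(1+\tau)<3$.
\end{proof}

For a nonlinear operator there is no Gramian. We show instead that AIPDA stays close
to the path of the PDA. Let $u(s)$, $s\ge0$, be the piecewise linear curve with
$u(j)=u_j$.

\begin{lemma}\label{lem:track}
Let $T$ be maximally monotone. Consider a $(\beta,\tau)$-admissible run with
$z_0=u_0$, and put $r=\|u_0-u_1\|$ and $s_k=\sum_{j<k}\tau_ja_j$. Then, for all $k$,
\[
s_k\le\Gamma k/4\qquad\text{and}\qquad\|z_k-u(s_k)\|\le r\sqrt{\Gamma k}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{size}. For the second, fix $k$, write
$a,b,v,\ell$ for $a_k,b_k,v_k,\ell_k$, and let $e(t)=z_k-tv-u(s_k+t)$ for
$0\le t\le\tau_ka$. If $s_k+t$ is not an integer, put $j=\lceil s_k+t\rceil$ and
$q=u_{j-1}-u_j$. Then $q\in\TT(u_j)$, $\|q\|\le r$, and $u(s_k+t)=u_j+\lambda q$ with
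$\lambda\in[0,1]$. Therefore
\begin{align*}
\tfrac12\tfrac{d}{dt}\|e(t)\|^2
&=\ip{q-v}{\hat z_k-u_j}+\ip{q-v}{b-tv-\lambda q}\\
&\le\varepsilon_k-\ip vb+t\|v\|^2+\ip{q}{b-tv}+\lambda\ip qv\\
&\le(t-a)\|v\|^2+(\beta+1)r\|v\| .
\end{align*}
The last step uses $\|b-tv\|\le\|b\|$, which holds because $t\|v\|^2\le2\ip vb$.
Integrating, we find that $\|e\|^2$ increases during the iteration by at most
\[
2(\beta+1)\tau_k\ell r-\tau_k(2-\tau_k)\ell^2
\le\frac{(\beta+1)^2\tau_k}{2-\tau_k}\,r^2\le\Gamma r^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Let $T$ be maximally monotone and let $0<\vartheta<\Theta_J\le\infty$. There is a point
$z_0\notin Z$ from which every $(\beta,\tau)$-admissible run satisfies
$D\ge\vartheta/(8\Gamma)$.
\end{theorem}

\begin{proof}
We claim that some $u_0\notin Z$ satisfies
\begin{equation}\label{slow}
d(u_j)^2\ge(1-j/\vartheta)\,d(u_0)^2\qquad\text{for all }j\ge1 .
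\end{equation}
Otherwise, each $u_0\notin Z$ has an index $j\ge1$ with
\[
\sum_{i<j}d(u_i)^2\le j\,d(u_0)^2<\vartheta\big(d(u_0)^2-d(u_j)^2\big).
\]
Restarting at $u_j$ and adding these inequalities gives $\Theta_J\le\vartheta$, a
contradiction.

Take $z_0=u_0$ as in \eqref{slow}. Then
$r^2\le d(u_0)^2-d(u_1)^2\le d(u_0)^2/\vartheta$. Since
$\ip{u_{j-1}-u_j}{u_j-z^*}\ge0$ for $z^*\in Z$, we have
$d(u(s))\ge d(u_{\lceil s\rceil})$. Also $\lceil s_k\rceil\le\Gamma k/2$, because
$\Gamma\ge4$. Lemma~\ref{lem:track} and \eqref{slow} thus give
$d(z_k)\ge f(\Gamma k/\vartheta)\,d(z_0)$, where $f(s)=\sqrt{1-s/2}-\sqrt s$ on
$[0,2/3]$ and $f(s)=0$ for $s>2/3$. As $f$ is nonincreasing,
\[
D\ge\frac\vartheta\Gamma\int_0^{2/3}f(s)^2\,ds
=\frac\vartheta\Gamma\Big(1-\frac{\arccos(1/3)}{\sqrt2}\Big)
>\frac{\vartheta}{8\Gamma}.\qedhere
\]
\end{proof}

\begin{remark}
A ball centered at a solution is invariant under $R$. So Theorem~\ref{thm:general}
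remains true, with the same proof, when the supremum defining $\Theta_J$ and the point
$z_0$ are both restricted to such a ball. It therefore also limits the local behavior
of AIPDA, for instance on the polyhedral problems of \cite{BLP26}.
\end{remark}

\section{AIPHA: sharpness for stochastic variational inequalities}\label{sec:aipha}

In a stochastic variational inequality, $\HH$ consists of the functions from a finite
scenario set to $\R^n$, with the inner product given by expectation. The subspace
$\Sub=\NN$ expresses nonanticipativity, $\MM=\NN^\bot$, and $T$ acts in scenario $\xi$
as $F(\cdot,\xi)+N_{C(\xi)}$. AIPHA is AIPDA with $c_k=1$ and metrics that act
scenario by scenario. By Lemma~\ref{lem:gm}, $\gm(A_k)$ then acts scenario by scenario
too. Hence Section~\ref{sec:bounds} compares balanced AIPHA with a progressive hedging
method that decomposes by scenarios in the same way.

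Our examples have two scenarios and one decision in $\R^2$, taken before the scenario
is known. Then $\NN$ consists of the constant functions and $\MM$ of those with mean
zero. A scenario-wise metric is a single $2\times2$ matrix, used in both scenarios.

Let $\xi_1$ and $\xi_2$ have probabilities $p$ and $1-p$, where $0<p\le1/2$, and let
\begin{equation}\label{example}
F\equiv0,\qquad C(\xi_1)=\{0\}\times\R,\qquad C(\xi_2)=\R\times\{0\}.
\end{equation}
The only solution is $x=w=0$. We apply the following instance of AIPHA.

\begin{algorithm}[H]
\caption{AIPHA with alternating transposes}\label{alg}
\begin{enumerate}
\item \textit{Initialization:} Choose $x_0\in\NN$, $w_0\in\MM$, $\omega\in(0,\pi/2)$
and $\tau\in[1,2)$. Let $A$ be the rotation of $\R^2$ through the angle $\omega$.
\item \textit{Scenario step:} Put $A_k=A$ for even $k$ and $A_k=A^\top$ for odd $k$.
For each $\xi$, solve
$A_k(x_k-\hat x_k(\xi))+w_k(\xi)\in N_{C(\xi)}(\hat x_k(\xi))$.
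\item \textit{Update:} Set $x_{k+1}=x_k-\tau\cos\omega\,A_k(x_k-P\hat x_k)$ and
$w_{k+1}=w_k-\tau\cos\omega\,P^\bot\hat x_k$. Increase $k$ and return to step 2.
\end{enumerate}
\end{algorithm}

This is \eqref{update}--\eqref{exact} with $J=I$, for which $a_k=\cos\omega$. Its runs
are balanced, with $\eta(A_k)=\tan\omega$, and the parameters satisfy the hypotheses
for global convergence in \cite[Corollary 2]{BLP26}.

\begin{theorem}\label{thm:example}
For problem \eqref{example} the following hold.
\begin{enumerate}
\item For every symmetric scenario-wise metric $J$ there is a starting point from which
progressive hedging with metric $J$, and with any relaxations $\tau_k\in(0,2)$,
satisfies $d(z_k)^2\ge(1-p)^kd(z_0)^2$ for all $k$. Moreover,
$\Theta_J\ge\Theta_I=1/p$.
\item Fix $\omega$ and $\tau$, and let $\gamma=\gamma(\tau,\tan\omega)$. As $p\to0$,
Algorithm~\ref{alg} satisfies, uniformly in $k$ and $z_0$,
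\[
d(z_k)^2\le(1+o(1))\big(1-\gamma p+o(p)\big)^kd(z_0)^2,\qquad
D\le\frac{1+o(1)}{\gamma p}.
\]
\item Fix $\omega$ and let $\tau=2-\sqrt p$. As $p\to0$, Algorithm~\ref{alg} satisfies
$D=O(p^{-1/2})$, uniformly in $z_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first compute one iteration with the metric $A$. Write $m=\sqrt{p(1-p)}$,
$\mathsf c=\cos\omega$ and $\mathsf s=\sin\omega$. Represent $w\in\MM$ by $y\in\R^2$
through $w(\xi_1)=\frac mp\,y$ and $w(\xi_2)=-\frac m{1-p}\,y$. For $J=I$ we then have
$\|z\|^2=|x|^2+|y|^2$. Superscripts denote coordinates. The subproblems have the
solutions $\hat x(\xi_1)=(0,\lambda)$ and $\hat x(\xi_2)=(\mu,0)$, where
\[
\mathsf c\lambda=\mathsf sx^1+\mathsf cx^2+\frac mp\,y^2,\qquad
\mathsf c\mu=\mathsf cx^1-\mathsf sx^2-\frac m{1-p}\,y^1 .
\]
Here $P\hat x=((1-p)\mu,p\lambda)$, and $P^\bot\hat x$ is represented by
$m(-\mu,\lambda)$. The update is therefore
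\begin{align*}
x^1_+&=x^1-\tau\big(px^1+m\mathsf cy^1+m\mathsf sy^2\big),&
x^2_+&=x^2-\tau\big((1-p)x^2+m\mathsf sy^1-m\mathsf cy^2\big),\\
y^1_+&=y^1-\tau\big(py^1-m\mathsf cx^1+m\mathsf sx^2\big),&
y^2_+&=y^2-\tau\big((1-p)y^2+m\mathsf sx^1+m\mathsf cx^2\big).
\end{align*}
In the isometric complex coordinates $\zeta=(x^1+iy^1,\ y^2+ix^2)$ this reads
\begin{equation}\label{E}
\zeta_+=(I-\tau E_\omega)\zeta,\qquad
E_\omega=\begin{pmatrix}p-im\mathsf c&m\mathsf s\\
m\mathsf s&1-p-im\mathsf c\end{pmatrix}.
\end{equation}
The metric $A^\top$ gives $E_{-\omega}=\Sigma E_\omega\Sigma$, where
$\Sigma=\diag(1,-1)$. Hence $\Sigma^k\zeta_k=W^k\zeta_0$ and $d(z_k)=|W^k\zeta_0|$,
with
\[
W=\Sigma(I-\tau E_\omega)=
\begin{pmatrix}1-\tau p+i\tau m\mathsf c&-\tau m\mathsf s\\
\tau m\mathsf s&\tau-1-\tau p-i\tau m\mathsf c\end{pmatrix}.
\]

We turn to statement 1. For $J=I$, formula \eqref{E} with $\omega=0$ and $\tau=1$ gives
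$R=\diag(1-p+im,\ p+im)$. The squared moduli of these entries are $1-p$ and $p$, so
$\Theta_I=1/p$.

Now let $J$ be arbitrary. Since $T$ is the normal cone to a subspace, $\ip vz=0$ on
$\gph\TT$. So $2R-I$ is a linear isometry and $R$ is normal. If $\rho$ is the squared
modulus of an eigenvalue of $R$, the corresponding squared modulus for
$I-\tau_k(I-R)$ is $1-\tau_k(2-\tau_k)(1-\rho)\ge\rho$. For $\|z_0\|=1$, Jensen's
inequality gives
\[
\|z_k\|^2\ge\ip{(R^*R)^kz_0}{z_0}\ge\|Rz_0\|^{2k}.
\]
Take $w_0=0$ and $x_0\in C(\xi_2)$ with $|x_0|_J^2:=x_0^\top Jx_0=1$. In \eqref{PDA},
$\hat x_0(\xi_2)=x_0$, and $\hat x_0(\xi_1)$ is the $J$-orthogonal projection of $x_0$
onto $C(\xi_1)$. Hence $\|z_0-Rz_0\|^2=p\,|x_0-\hat x_0(\xi_1)|_J^2\le p$. Since
$Rz_0\perp z_0-Rz_0$, we get $\|Rz_0\|^2\ge1-p$. This proves statement 1.

For statement 2, $W$ tends to $\diag(1,\tau-1)$, whose eigenvalues are distinct. So
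$W=C\diag(\lambda_1,\lambda_2)C^{-1}$ with $C\to I$, $\lambda_1\to1$ and
$\lambda_2\to\tau-1$. The characteristic equation
$(\lambda_1-W_{11})(\lambda_1-W_{22})=-\tau^2m^2\mathsf s^2$ gives
$\lambda_1=W_{11}-\tau^2\mathsf s^2p/(2-\tau)+o(p)$. Consequently
\[
|\lambda_1|^2=1-\Big(2\tau-\tau^2\mathsf c^2+\frac{2\tau^2\mathsf s^2}{2-\tau}\Big)p+o(p)
=1-\Big(\tau(2-\tau)\mathsf c^2+\frac{4\tau}{2-\tau}\mathsf s^2\Big)p+o(p).
\]
The last bracket is $\gamma$. For small $p$ we have
$\|W^k\|_2\le\|C\|_2\|C^{-1}\|_2|\lambda_1|^k$, and statement 2 follows.

For statement 3, we have $W=I+\sqrt p\,M+O(p)$ with
\[
M=\begin{pmatrix}2i\mathsf c&-2\mathsf s\\2\mathsf s&-1-2i\mathsf c\end{pmatrix},
\qquad M+M^*=\diag(0,-2).
\]
An eigenvector of $M$ whose eigenvalue has nonnegative real part must have second
coordinate zero. This is impossible because $\mathsf s\ne0$. So there is a Hermitian
$\Pi\succ0$ with $M^*\Pi+\Pi M=-2I$. For small $p$ we get
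$W^*\Pi W\preceq\Pi-\sqrt p\,I$, and summation gives $D\le\|\Pi\|_2/\sqrt p$.
\end{proof}

\begin{corollary}
For balanced runs, the factor $4\tau/(2-\tau)$ in Theorem~\ref{thm:affine} and the
factor $\gamma(\tau,\eta)$ in statement 1 of Theorem~\ref{thm:refined} cannot be
replaced by smaller ones. The order $\sqrt{\Theta_J}$ of the bound that is uniform in
$\tau$ cannot be raised. This holds even for AIPHA with two scenarios, with $J$ the
best symmetric scenario-wise metric.
\end{corollary}

\begin{proof}
Let $p\to0$ in Theorem~\ref{thm:example} with $\tan\omega=\eta$, and note that
$\gamma(\tau,\eta)\to4\tau/(2-\tau)$ as $\eta\to\infty$.
\end{proof}

\begin{remark}
The number four has a geometric meaning. Put $p=\sin^2\phi$. Progressive hedging
contracts by $\cos\phi$, as is known for Douglas--Rachford splitting of two subspaces
\cite{BBNPW14}. As $\omega\to\pi/2$, the matrices $I-E_{\pm\omega}$ tend to the
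orthogonal projections onto two lines at angle $2\phi$. With $\tau=1$ the contraction
factor thus becomes $\cos2\phi$, and doubling a small angle quadruples the rate. In
this limit, the further gain from over-relaxation is the one known for alternating
projections \cite{FG17}. Statement 3 shows that any fixed $\omega>0$ already gives the
same order.
\end{remark}

\section{The role of the correction step}\label{sec:naive}

The \emph{naive step} of \cite[Section 5]{BLP26} is \eqref{PDA} with a nonsymmetric $A$
in place of $J$. It has no convergence guarantee, and it fails in most of the tests
reported there. However, it is not subject to the limits of Section~\ref{sec:bounds}.

Identify $\R^2$ with $\mathbb C$ and let $0<\delta<1$. Take two equiprobable scenarios
without constraints, and
\begin{equation}\label{example2}
F(x,\xi_1)=(\delta+i)x,\qquad F(x,\xi_2)=(\delta-i)x .
\end{equation}
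The only solution is $x=w=0$. We use the Jacobian of one scenario as the metric, a
device familiar from optimal transmission conditions in domain decomposition
\cite{Gan06}.

\begin{theorem}\label{thm:naive}
For problem \eqref{example2} the following hold.
\begin{enumerate}
\item The naive step with $A=\delta-i$ satisfies
$d(z_k)\le2^{-k}(1+k/\delta)\,d(z_0)$ from every start, in the norm given by
$J=\gm(A)=|A|I$.
\item For every symmetric scenario-wise $J$ there is a start from which every
$(\beta,\tau)$-admissible run satisfies $d(z_k)\ge(1-\Gamma\delta k)\,d(z_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $y^j=x+A^{-1}w(\xi_j)$ for $j=1,2$, so that
$\|z\|^2=\frac12|A|(|y^1|^2+|y^2|^2)$. The subproblems give
$\hat x(\xi_1)=Ay^1/(2\delta)$ and $\hat x(\xi_2)=y^2/2$. The naive update is
\[
y^1_+=\hat x(\xi_2)+\tfrac12(y^1-y^2)=\tfrac12y^1,\qquad
y^2_+=\hat x(\xi_1)-\tfrac12(y^1-y^2)=\tfrac12\big(y^2-\tfrac i\delta y^1\big).
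\]
Its matrix is $\frac12(I+N)$ with $N^2=0$ and $\|N\|_2=1/\delta$. This proves
statement 1.

For statement 2, let $j_1\ge j_2$ be the eigenvalues of $J$, and let $e$ be a Euclidean
unit eigenvector for $j_1$. Take $x_0=e$ and $w_0(\xi_1)=-w_0(\xi_2)=ie$. Then
$T(x_0)=w_0+\delta e$, so $q=\delta J^{-1}e\in\TT(z_0)$. We have
$\|q\|^2=\delta^2/j_1$ and $\|z_0\|^2=j_1+1/j_2\ge1/j_1$. Since $z_0=R(z_0+q)$, it
follows that $r=\|z_0-Rz_0\|\le\|q\|\le\delta\|z_0\|$. The curve $u(s)$ has speed at
most $r$, so Lemma~\ref{lem:track} gives
\[
\|z_k-z_0\|\le\big(\Gamma k/4+\sqrt{\Gamma k}\big)r\le\Gamma\delta k\,\|z_0\|.\qedhere
\]
\end{proof}

Thus the naive step halves the error in $O(\log(2/\delta))$ iterations. Progressive
hedging with any fixed symmetric metric, and every unrelaxed balanced version of AIPHA,
needs at least $1/(8\delta)$ iterations from some start.

\section{Conclusions}\label{sec:conclusions}

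On affine monotone linkage problems, balanced nonsymmetric metrics reduce the worst
duration of progressive decoupling by at most the factor $4\tau/(2-\tau)$, up to one
iteration, and never below the order of its square root. Alternating a metric with its
transpose reaches both limits asymptotically. This exploits the fact that AIPDA does
not require its inner metrics to converge; a constant balanced metric reaches neither
limit.

The bounds count iterations, so they leave untouched the savings from closed-form
subproblems observed in \cite{BLP26}. They concern the duration from a worst starting
point, not the asymptotic convergence factor, and they assume a constant outer metric.
We do not know the optimal factor for a constant $A$ or for asymmetry below $1/\sqrt2$,
nor whether the factor eight in Theorem~\ref{thm:general} can be removed.

\end{document}
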